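# A SHORT PROOF OF GENERICITY FOR SEMI-ALGEBRAIC COMPACT PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the genericity theorem of Lee and Phạm for the minimization of polynomials of degree at most $d$ over a fixed nonempty compact set defined by polynomial equations and inequalities of degree at most $d$. For the objectives in an open and dense semi-algebraic set, there is exactly one minimizer and the objective grows quadratically away from it on the whole constraint set. The minimizer and the optimal value are $C^p$ functions of the objective, for any prescribed finite $p$, the active constraints are locally constant, and the Karush-Kuhn-Tucker set-valued map is continuous. If the constraint set is regular, the strong second-order sufficient conditions also hold at the minimizer. The proof consists of an explicit perturbation of the objective, the chain rule, and one cell decomposition. It uses neither Sard's theorem nor nonsmooth analysis.

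*Mathematics Subject Classification.* 90C26 · 90C31 · 14P10.

*Key words and phrases.* Semi-algebraic programs · Genericity · Quadratic growth · Strong second-order sufficient conditions · Karush-Kuhn-Tucker set-valued map · Cell decomposition.

## 1. Introduction

An optimization problem may be degenerate in many ways, but one expects a typical problem to be well behaved.

Spingarn and Rockafellar [18] made this precise for smooth nonlinear programs by means of Sard's theorem. For polynomial programs, Marshall [11] studied the prevalence of his boundary Hessian conditions, and Nie [12] proved by elimination theory that the classical optimality conditions hold when all the data are generic. Bolte, Daniilidis and Lewis [2] treated generic linear objectives on a fixed compact convex semi-algebraic set.

Lee and Phạm [9, Theorem 6.1] established a genericity theorem for polynomial objectives on a fixed compact set, without convexity. Their proof combines Danskin's and Clarke's formulas for the optimal value function, a second-order expansion of that function, the Daniilidis-Pang theorem on generic continuity of set-valued maps [4], and a parametric Sard theorem for each possible set of active constraints. In [10] they considered linear perturbations on closed regular sets that need not be compact. A unified approach to local generic properties, valid for all lower semicontinuous semi-algebraic functions, is due to Drusvyatskiy, Ioffe and Lewis [6]. It rests on the dimension theorem for subdifferential graphs [7], a Sard-type theorem for set-valued maps, and results on tilt stability and identifiable manifolds. Our purpose is to show that the theorem of Lee and Phạm requires none of this machinery.

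We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm. Fix integers $n,d\ge 1$ and real polynomials $g_1,\dots,g_l,h_1,\dots,h_m$ on $\mathbb{R}^n$ of degree at most $d$. Throughout the paper, the set
$$S:=\{x\in\mathbb{R}^n \mid g_i(x)=0,\ i=1,\dots,l,\ \ h_j(x)\ge 0,\ j=1,\dots,m\}$$
is assumed to be **nonempty and compact**. Let $N$ be the number of monomials of degree at most $d$. To $u=(u_\alpha)_{|\alpha|\le d}\in\mathbb{R}^N$ we attach the polynomial $f_u(x):=\sum_{|\alpha|\le d}u_\alpha x^\alpha$ and the problem
$$\text{minimize } f_u(x)\quad\text{subject to}\quad x\in S. \tag{1}$$
Its optimal value, its set of global minimizers and its set of Karush-Kuhn-Tucker points are denoted by $\phi(u)$, $Sol(u)$ and $KKT(u)$. For $x\in S$, let $J(x):=\{j\mid h_j(x)=0\}$.

The theorem is stated in full as Theorem 5.1. Its proof has three steps.

First, we consider the inequality
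$$f_u(x)-f_u(\bar x)\ \ge\ c\Big(\|x-\bar x\|^2+\sum_{j\in J(\bar x)}h_j(x)\Big)\quad\text{for all } x\in S, \tag{2}$$
where $\bar x\in S$ and $c>0$. It contains uniqueness of the minimizer and global quadratic growth. When $S$ is regular, it also gives strict complementarity and second-order sufficiency. An explicit formula produces, arbitrarily close to any objective, another one satisfying (2).

Second, the chain rule shows that a smooth family of Karush-Kuhn-Tucker points with constant active set, defined over an open set of parameters, depends on the parameter $u$ alone. No constraint qualification is needed for this.

Finally, one cell decomposition turns these two facts into all the assertions of the theorem.

Several ideas are borrowed. The closest earlier argument is that of [2, Proposition 8, Corollary 9 and Theorem 10], from which we take the plan of proving density first and letting semi-algebraicity give genericity. There, density is obtained from Alexandrov's theorem on twice differentiability of convex functions. We use instead the farthest point device from the proof of Straszewicz's theorem (see [16, Theorem 18.6]). Adding a small penalty that vanishes at a minimizer is a familiar way to prove density (compare [11]), and subtracting a quadratic term is the usual way to pass from growth to second-order conditions (see [3]). The second step is the classical envelope identity. It replaces the dimension count for normal bundles found in [7, 14]. The contribution of this paper is the resulting proof, in which the explicit construction of (2) does the work of both the transversality argument and the analysis of the optimal value function.

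**Remark 1.1.** The Hölder stability estimates of [9] are separate results, as is [9, Lemma 5.2(iii)], which covers minimizers that are only local. They are neither used nor reproved here.

Section 2 states the textbook results on which we rely. Sections 3 and 4 contain the first and second steps. The genericity theorem and a consequence for semidefinite relaxations are proved in Section 5.

## 2. Preliminaries

### 2.1. Semi-algebraic geometry

A subset of a Euclidean space is *semi-algebraic* if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. We need two basic theorems; see [1] for the first and [5, 4.2] for the second.

**Theorem 2.1** (Tarski-Seidenberg Theorem). *A set described by finitely many polynomial equations and inequalities, logical connectives, and quantifiers over real variables is semi-algebraic.*

Let $\pi\colon\mathbb{R}^N\times\mathbb{R}^n\to\mathbb{R}^N$ be the projection onto the first factor.

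**Theorem 2.2** (Cell Decomposition Theorem). *Let $p\ge1$ be an integer and let $X_1,\dots,X_s$ be semi-algebraic subsets of $\mathbb{R}^N\times\mathbb{R}^n$. Then $\mathbb{R}^N\times\mathbb{R}^n$ has a finite partition into semi-algebraic sets, called cells, with the following properties.*

(a) *Each $X_i$ is a union of cells.*

(b) *The projections $\pi(C)$ of the cells form a partition of $\mathbb{R}^N$, and each of them is either open or nowhere dense.*

(c) *If $A=\pi(C)$ is open and $C\subset A\times B$ for a bounded set $B$, then there are an integer $r\ge0$ and a $C^p$ map $\xi\colon A\times(0,1)^r\to\mathbb{R}^n$ such that $(u,y)\mapsto(u,\xi(u,y))$ is a bijection from $A\times(0,1)^r$ onto $C$.*

This is the usual cylindrical $C^p$ decomposition, and (c) only spells out the definition of a cell. Indeed, $C$ is built over $A$ one coordinate at a time. Each new coordinate either equals a $C^p$ function of the previous ones, or ranges over the open interval between two such functions $a<b$, which are finite because $B$ is bounded. In the second case we write it as $(1-y_k)a+y_kb$ with a new variable $y_k\in(0,1)$. When $r=0$, the cell $C$ is the graph of a $C^p$ map $A\to\mathbb{R}^n$.

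### 2.2. Continuity of set-valued maps

**Definition 2.1.** A set-valued map $\mathcal S\colon\mathbb{R}^N\rightrightarrows\mathbb{R}^n$ is *continuous* at $\bar u$ if, for every open set $V\subset\mathbb{R}^n$, each of the two conditions $\mathcal S(u)\subset V$ and $\mathcal S(u)\cap V\ne\emptyset$ holds for all $u$ near $\bar u$ whenever it holds for $u=\bar u$.

If $\mathcal S(u)=\{\xi_1(u),\dots,\xi_k(u)\}$ on an open set, where $k\ge0$ and the maps $\xi_i$ are continuous, then $\mathcal S$ is clearly continuous at each point of that set.

### 2.3. Optimality conditions

The *active gradients* at $x\in S$ are the vectors $\nabla g_i(x)$, $i=1,\dots,l$, and $\nabla h_j(x)$, $j\in J(x)$. Let $T(x)$ be the space of vectors orthogonal to all of them. The set $S$ is *regular* if the active gradients are linearly independent at each of its points.

A point $x\in S$ belongs to $KKT(u)$ if there are $\lambda_i\in\mathbb{R}$ and $\nu_j\ge0$ such that
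$$\nabla f_u(x)=\sum_{i=1}^l\lambda_i\nabla g_i(x)+\sum_{j\in J(x)}\nu_j\nabla h_j(x).$$
In that case $\nabla f_u(x)$ is orthogonal to $T(x)$.

**Definition 2.2** (see [9, Definition 5.2]). Problem (1) satisfies the *strong second-order sufficient conditions* at $\bar x\in S$ if there are $\lambda_i\in\mathbb{R}$ and $\nu_j>0$, $j\in J(\bar x)$, such that the function $L:=f_u-\sum_i\lambda_ig_i-\sum_{j\in J(\bar x)}\nu_jh_j$ satisfies
$$\nabla L(\bar x)=0\quad\text{and}\quad w^T\nabla^2L(\bar x)w>0\ \text{ for all } w\in T(\bar x)\setminus\{0\}.$$

We also use the classical necessary conditions [13, Theorems 12.1 and 12.5].

**Theorem 2.3.** *Suppose that $S$ is regular and that $\bar x$ minimizes a polynomial $F$, of any degree, on $S$. Then there are $\lambda_i\in\mathbb{R}$ and $\mu_j\ge0$, $j\in J(\bar x)$, such that the function $L_0:=F-\sum_i\lambda_ig_i-\sum_{j\in J(\bar x)}\mu_jh_j$ satisfies*
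$$\nabla L_0(\bar x)=0\quad\text{and}\quad w^T\nabla^2L_0(\bar x)w\ge0\ \text{ for all } w\in T(\bar x).$$

## 3. The global solution map

For $z\in S$, define the polynomial
$$P_z(x):=\|x-z\|^2+\sum_{j\in J(z)}h_j(x).$$
Since $P_{\bar x}(\bar x)=0$, Inequality (2) says exactly that $\bar x$ minimizes $f_u-cP_{\bar x}$ on $S$. Let $\mathscr G$ be the set of all $u\in\mathbb{R}^N$ for which this happens for some $\bar x\in S$ and some $c>0$.

**Lemma 3.1.** *The set $\mathscr G$ is dense in $\mathbb{R}^N$.*

*Proof.* Let $u\in\mathbb{R}^N$ and $t>0$. Choose a minimizer $z$ of $f_u(x)-t\|x\|^2$ on $S$, and define $v\in\mathbb{R}^N$ by
$$f_v(x):=f_u(x)-2t\langle z,x\rangle+t\sum_{j\in J(z)}h_j(x).$$
The right-hand side does have degree at most $d$. Expanding $\|x-z\|^2$, we find
$$f_v(x)-tP_z(x)=f_u(x)-t\|x\|^2-t\|z\|^2.$$
Thus $z$ minimizes $f_v-tP_z$ on $S$, and so $v\in\mathscr G$. As $S$ is bounded, $v\to u$ when $t\to0$. $\square$

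**Lemma 3.2.** *Suppose that* (2) *holds for some $\bar x\in S$ and $c>0$.*

(i) *We have $f_u(x)-f_u(\bar x)\ge c\|x-\bar x\|^2$ for all $x\in S$. In particular, $Sol(u)=\{\bar x\}$.*

(ii) *If $S$ is regular, Problem* (1) *satisfies the strong second-order sufficient conditions at $\bar x$.*

*Proof.* (i) The polynomials $h_j$ are nonnegative on $S$.

(ii) Apply Theorem 2.3 to $F:=f_u-cP_{\bar x}$. Keep the multipliers $\lambda_i$ and put $\nu_j:=\mu_j+c>0$ for $j\in J(\bar x)$. Then $L(x)=L_0(x)+c\|x-\bar x\|^2$. Hence $\nabla L(\bar x)=0$, and $w^T\nabla^2L(\bar x)w\ge2c\|w\|^2$ for all $w\in T(\bar x)$. $\square$

## 4. The Karush-Kuhn-Tucker set-valued map

The set $S$ is not assumed to be regular in this section.

**Lemma 4.1.** *Let $A\subset\mathbb{R}^N$ be open and let $\xi\colon A\times(0,1)^r\to\mathbb{R}^n$ be a $C^1$ map. Suppose that $\xi(u,y)\in KKT(u)$ for all $(u,y)$ and that the index set $J(\xi(u,y))$ is constant. Then $\xi$ does not depend on $y$.*

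*Proof.* Let $J$ be the constant index set. Differentiating the identities $g_i\circ\xi=0$ and $h_j\circ\xi=0$, $j\in J$, we see that every partial derivative of $\xi$ lies in $T(\xi)$, and hence is orthogonal to $\nabla f_u(\xi)$. By the chain rule, the function $\psi(u,y):=f_u(\xi(u,y))$ therefore satisfies
$$\frac{\partial\psi}{\partial y_k}=0\qquad\text{and}\qquad\frac{\partial\psi}{\partial u_\alpha}=\xi^\alpha .$$
The first equations show that $\psi$ does not depend on $y$. Then neither do the functions $\partial\psi/\partial u_\alpha$. For $|\alpha|=1$, these are the coordinates of $\xi$. $\square$

**Remark 4.1.** In the version of [9] that we cite, generic continuity of $KKT(\cdot)$ is deduced from [4] and the assertion that all the sets $KKT(u)$ are closed. That assertion can fail when $S$ is not regular. For $g_1=x_1x_2$, $h_1=1-x_1^2-x_2^2$ and $f_u=x_2$, the set $KKT(u)$ contains $(s,0)$ for $0<|s|\le1$, but not the origin. The argument below does not require closedness.

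## 5. Generic properties of semi-algebraic compact programs

We can now prove [9, Theorem 6.1]. Item (iii) below is more precise than in the original, and the first half of Item (vi) is obtained without regularity.

**Theorem 5.1.** *Let $S$ be nonempty and compact, and let $p\ge1$ be an integer. There is an open and dense semi-algebraic set $\mathscr U\subset\mathbb{R}^N$ with the following properties.*

(i) *The function $\phi$ is of class $C^p$ on $\mathscr U$.*

(ii) *On $\mathscr U$ we have $Sol(u)=\{x(u)\}$, where the map $x(\cdot)$ is of class $C^p$.*

(iii) *The map $KKT(\cdot)$ is continuous at every point of $\mathscr U$. Near such a point, its graph is a finite, possibly empty, disjoint union of graphs of $C^p$ maps.*

*Moreover, for every $\bar u\in\mathscr U$:*

(iv) *The polynomial $f_{\bar u}$ has exactly one minimizer $\bar x$ on $S$.*

(v) *There is $c>0$ such that $f_{\bar u}(x)-f_{\bar u}(\bar x)\ge c\|x-\bar x\|^2$ for all $x\in S$.*

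(vi) *We have $J(x(u))=J(\bar x)$ for all $u$ near $\bar u$. If $S$ is regular, the strong second-order sufficient conditions hold at $\bar x$.*

*Proof.* Consider the following subsets of $\mathbb{R}^N\times\mathbb{R}^n$:
$$\mathscr G\times\mathbb{R}^n,\qquad \operatorname{graph}Sol,\qquad \operatorname{graph}KKT,\qquad \mathbb{R}^N\times\{h_j=0\}\quad(j=1,\dots,m).$$
They are semi-algebraic by Theorem 2.1, since the sums over active indices can be written out separately for each of the finitely many index sets. Apply Theorem 2.2 to them, and let $\mathscr U$ be the union of the open sets among the projections of the cells. By (b), $\mathscr U$ is open, dense and semi-algebraic.

All the assertions are local in $u$, so we fix one open projection $A$. By (b), every cell meeting $A\times\mathbb{R}^n$ projects onto $A$. By (a), the index set $J(x)$ is constant on every cell contained in $A\times S$.

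(iv)-(v) Lemma 3.1 provides a point $u\in A\cap\mathscr G$. The cell containing $(u,0)$ lies in $\mathscr G\times\mathbb{R}^n$ and projects onto $A$. Hence $A\subset\mathscr G$, and Lemma 3.2(i) applies at every point of $A$.

(i)-(ii) The graph of $Sol$ over $A$ is a union of cells, each projecting onto $A$. Since $Sol(u)$ is a singleton for $u\in A$, there is only one such cell, and it has $r=0$ in (c). Thus $x(\cdot)$ is of class $C^p$ on $A$, and so is $\phi(u)=f_u(x(u))$.

(iii) Let $C$ be a cell over $A$ contained in the graph of $KKT$, parametrized by $\xi$ as in (c). By Lemma 4.1, $\xi$ does not depend on $y$, so $C$ is the graph of a $C^p$ map on $A$. The graph of $KKT$ over $A$ is a finite disjoint union of such cells, and continuity follows as in Subsection 2.2.

(vi) The index set $J(x(u))$ is constant on $A$, because the graph of $x(\cdot)$ over $A$ is a single cell. The second assertion is Lemma 3.2(ii), since $A\subset\mathscr G$. $\square$

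**Remark 5.1.** The theorem also holds for the linear perturbations $f_u(x):=f(x)+\langle u,x\rangle$, $u\in\mathbb{R}^n$, of a fixed polynomial $f$, with no bound on the degrees of $f,g_i,h_j$. Only Lemma 3.1 needs a change. Since $S$ is compact, Taylor's formula gives $K\ge0$ such that
$$h_j(x)\le\langle\nabla h_j(z),x-z\rangle+K\|x-z\|^2\quad\text{for all } x,z\in S \text{ and } j\in J(z).$$
Choose $z$ as in the proof of that lemma, and put $s:=t/(1+mK)$ and $v:=u-2tz+s\sum_{j\in J(z)}\nabla h_j(z)$. Then $v\to u$ as $t\to0$, and for $x\in S$,
$$f_v(x)-f_v(z)\ \ge\ t\|x-z\|^2+s\sum_{j\in J(z)}\big(h_j(x)-K\|x-z\|^2\big)\ \ge\ sP_z(x).$$

We close with the consequence drawn in [9, Theorem 6.2]. It follows from Item (iv) and a theorem of Schweighofer [17], but Item (v) allows a quick direct argument.

Choose $R>0$ with $\|x\|^2\le R$ on $S$, and put $h_0:=1$ and $h_{m+1}:=R-\|x\|^2$. For $k\ge d$, let $Q_k$ be the set of polynomials $\sum_{j=0}^{m+1}\sigma_jh_j+\sum_{i=1}^lq_ig_i$, where the $\sigma_j$ are sums of squares, the $q_i$ are polynomials, and every summand has degree at most $2k$. Putinar's theorem [15] states that every polynomial positive on $S$ belongs to $Q_k$ for all large $k$. Lasserre's relaxation [8] is the semidefinite program
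$$\text{minimize }\Lambda(f_u)\quad\text{subject to}\quad\Lambda(1)=1,\quad\Lambda\ge0\text{ on }Q_k, \tag{3}$$
where $\Lambda$ is a linear functional on the polynomials of degree at most $2k$.

Evaluation at any point of $S$ is feasible for (3). The feasible set is also compact: the constraint $h_{m+1}$ gives $0\le\Lambda(x^{2\alpha})\le R^{|\alpha|}$ by induction on $|\alpha|\le k$, and the Cauchy-Schwarz inequality bounds $\Lambda$ on the other monomials. So (3) has an optimal solution $\Lambda_k$, and $\Lambda_k(f_u)\le\phi(u)$.

**Corollary 5.1.** *Let $S$ be nonempty and compact, and let $u$ belong to the set $\mathscr U$ of Theorem 5.1. Then the points $x^k:=(\Lambda_k(x_1),\dots,\Lambda_k(x_n))$ converge to the unique minimizer $\bar x$ of Problem* (1).

*Proof.* Let $c$ be as in Theorem 5.1(v), and let $\epsilon>0$. The polynomial $f_u(x)-\phi(u)-c\|x-\bar x\|^2+\epsilon$ is positive on $S$, so it belongs to $Q_k$ for all large $k$. For such $k$, the Cauchy-Schwarz inequality gives
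$$c\|x^k-\bar x\|^2\ \le\ c\,\Lambda_k\big(\|x-\bar x\|^2\big)\ \le\ \Lambda_k(f_u)-\phi(u)+\epsilon\ \le\ \epsilon.\qquad\square$$
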